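# Blockwise Missingness with Few Complete Cases: The Sharp Positivity Threshold for Optimally Tuned AI Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference from blockwise missing data with pre-trained AI models when complete cases are rare and missingness patterns are numerous. The IBM(Adaptive) estimator of Xu, Testa, Lei and Roeder is asymptotically optimal in its class, provided the set of patterns is fixed and complete cases form a fixed positive share of the sample. We remove the first restriction and find how far the second can be weakened. Our estimator is asymptotically normal, and its variance is asymptotically no larger than that of any oracle-tuned IBM estimator, for any number of patterns. Suppose $n$ of $N$ records are complete and each incomplete record supports a bounded number of predictions. Then $n\gg N/(\log N)^2$ suffices uniformly over all AI models with finite variance, and $n\gg N^{q/(2q-2)}$ suffices under a bound on standardized moments of order $q>2$. Both thresholds are sharp, already with three incomplete patterns. Below them, the oracle can remove almost all the variance at a law where no safe estimator removes any.

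**Keywords:** Non-monotone missingness; Oracle inequality; Positivity; Prediction-powered inference; Z-estimation.

## 1 Introduction

When datasets that record different modalities are pooled, pre-trained models can predict what each one lacks. Xu et al. (2025, Theorems 3.8 and 3.11) show how to combine such predictions into estimators that stay valid for arbitrary models. The best combination depends on the joint law of all the predictions, and in general only complete cases reveal that law. Their theory takes the patterns as fixed and bounds the fraction of complete cases away from zero. Pooling more sources works against both conditions. We determine how many complete cases are needed.

**Target parameter.** The full data are $Z=(X_1,\dots,X_M)\sim P$. The target $\theta^\star\in\mathbb R^d$ solves $\mathbb E[\psi(Z,\theta^\star)]=0$, and $A$ is the Jacobian of $\mathbb E[\psi(Z,\theta)]$ at $\theta^\star$.

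**Blockwise missing patterns.** We observe $n$ complete cases. For each $s$ in a set $Q'$ of incomplete patterns, we also observe a sample $\mathscr D_s$ of $n_s\ge1$ copies of $X_s$. Random counts are conditioned on. Write
$$N=n+\sum_{s\in Q'}n_s,\qquad p=n/N,\qquad t_s=n_s/n,$$
so that $1+\sum_st_s=1/p$.

**AI models.** Each $r\in Q'$ has a fixed model $\mathscr F_r(X_r,\theta)$, which serves as a proxy for $\psi(Z,\theta)$. Let $\mathcal H_s=\mathcal H_s(\theta)$ be the span of the constant $1$ and the coordinates of all $\mathscr F_r$ with $r\subseteq s$. These are the predictions that can be evaluated on pattern $s$.

**Assumption 1.1** (Missing mechanism and moments).

(a) The data are missing completely at random: the records are independent, and each follows the corresponding marginal of $P$.

(b) For some $q\in[2,\infty]$ and $\kappa\ge1$, each $\mathcal H_s$ has dimension at most $k$, and $\|u\|_q\le\kappa\|u\|_2<\infty$ for all $u\in\mathcal H_s$.

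For $q=2$, the moment condition says only that the predictions have finite variance. Nothing is assumed about their accuracy or about their dependence across patterns. Define
$$\tau_2=\Big(\frac{\log n}{\log(ek)}\Big)^2,\qquad \tau_q=\Big(\frac nk\Big)^{1-2/q}\quad(2<q\le\infty).\tag{1}$$
We will replace strict positivity, $p\ge c>0$, by the condition $p\,\tau_q\to\infty$.

### 1.1 Related work

**Prediction-powered inference.** Tuning the weight on a prediction (Angelopoulos et al., 2023) was extended to general patterns by Chen et al. (2025), Zhao and Candès (2025) and Xu et al. (2025). The last paper is our starting point. Its revision (Xu et al., 2026) adds efficiency-gap bounds and retains strict positivity. Cowen-Breen et al. (2026) prove minimax optimality of the best linear combination when the covariance is known, and give finite-sample guarantees when it is estimated. Li et al. (2026) report instability and undercoverage of pattern-stratified estimators when patterns are numerous.

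**Vanishing overlap.** With one incomplete pattern, the labeled fraction may tend to zero (Zhang et al., 2023; Testa et al., 2025). Bickel et al. (1991) treat two known marginals at a fixed law. We know of no earlier sharp positivity threshold for non-monotone patterns.

**Semiparametric theory.** The efficient estimating function goes back to Robins et al. (1994). Berrett (2024) writes the efficiency bound as the minimum of criterion (2) below over all square-integrable functions. He attains it under smoothness conditions, with fixed patterns and comparable sample sizes. We minimize the same criterion over the span of the predictions, as in the IBM class, and need none of those conditions.

**Tools.** Our upper bound uses leave-one-out arguments for least squares (Forster and Warmuth, 2002; Zhang, 2003) and the small-ball method (Koltchinskii and Mendelson, 2015). The logarithmic taper rests on the near-additivity of $x\log|x|$, known from Ribe (1979) and Kalton and Peck (1979). The lower bound uses rare events in the spirit of Bahadur and Savage (1956), additive secret sharing (Ito et al., 1987), and the admissibility argument of Hájek (1972).

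### 1.2 Contributions

First, we construct an estimator that is asymptotically normal whenever $p\tau_q\to\infty$ (Theorem 3.3). Its covariance is asymptotically at most that of every IBM estimator, in the positive semidefinite order. The number of patterns is unrestricted and may far exceed $n$. For a mean, the estimator is exactly unbiased and satisfies a finite-sample oracle inequality whose constants depend only on $q$ and $\kappa$ (Theorem 3.2).

Second, we prove that the condition is sharp for bounded $k$ and every $q$ (Theorem 3.5). The requirement $n\ge cN$ is thus replaced as follows.

| Condition on the predictions | Complete cases needed |
|---|---|
| Finite variance only | $n\gg N/(\log N)^2$ |
| Bounded standardized $q$-th moments, $2<q<\infty$ | $n\gg N^{q/(2q-2)}$ |
| Bounded after standardization | $n\gg N^{1/2}$ |

### 1.3 Organization and notation

Section 2 explains the thresholds informally. Section 3 gives the estimator and the results, and Section 4 discusses their limits. Proofs are in Appendix A.

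Sums over $s$ run over $Q'$. We write $\mathbb V$ for variance, $\mathbb P_I$ for the average over a sample $I$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The positive constants $c,C,C_0$ depend only on $q$ and $\kappa$.

## 2 Warm-up example: outcome mean estimation with three sets of covariates

Let $\theta^\star=\mathbb E[Y]$. Each of $X_1,X_2,X_3$ is recorded alone on $tn$ units, where $t$ is large. Suppose that, after tuning, the predictions satisfy $Y=g_1(X_1)+g_2(X_2)+g_3(X_3)$, and that each has variance $\sigma^2$. Adding their three sample means estimates $\theta^\star$ with variance $3\sigma^2/(tn)$. The oracle therefore profits from predictions with $\sigma^2$ almost as large as $t$, even though they mostly cancel.

Only the complete cases can confirm this cancellation. Suppose it fails by much more than $\sqrt n$ on an event of probability much less than $1/n$. That event goes unseen, yet it can shift the estimate by more than $n^{-1/2}$. To be safe, an estimator should therefore switch each prediction off before it reaches size $\sqrt n$. On an incomplete record, it has to do this without seeing the other two predictions.

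Switching predictions off separately damages the cancellation. With $q$ moments, a hard cutoff has squared error of order $\sigma^qn^{1-q/2}$, which is small if $t\ll n^{1-2/q}$. With only two moments, a hard cutoff gives no such guarantee. A taper that is linear in $\log|g_j|$ treats predictions of similar size almost equally. Its squared error is of order $\sigma^2/(\log n)^2$, which is small if $t\ll(\log n)^2$. The next section makes both calculations rigorous and shows that no other method does better.

## 3 Inference with few complete cases

### 3.1 The oracle and the tapered estimator

**The oracle.** Let $Y$ be a known scalar function of $Z$. For fixed functions $g_s(X_s)$, the statistic
$$\mathbb P_{\rm complete}\Big(Y-\sum_sg_s\Big)+\sum_s\mathbb P_{\mathscr D_s}g_s$$
is unbiased for $\mathbb E[Y]$. Its variance is $R(g)/n$, where
$$R(g)=\mathbb V\Big(Y-\sum_sg_s\Big)+\sum_s\frac{\mathbb V(g_s)}{t_s}.\tag{2}$$
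Set $R^\star(Y)=\min_{g_s\in\mathcal H_s}R(g)$. This is a quadratic form in $Y$, and $R^\star(Y)\le\mathbb V(Y)$. Using the spaces $\mathcal H_s(\theta^\star)$, define symmetric matrices by
$$a^\top V^{\rm or}a=R^\star\{a^\top\psi(Z,\theta^\star)\}\quad(a\in\mathbb R^d),\qquad \Sigma^{\rm or}=A^{-1}V^{\rm or}A^{-\top}.$$

The IBM class in equations (17)–(18) of Xu et al. (2025) corresponds to $g_s=\sum_{r\subseteq s}\alpha_{r,s}\mathscr F_r$. Hence $\Sigma^{\rm or}\preceq p\,\Sigma_\alpha$ for every $\alpha$, where $\Sigma_\alpha$ is the asymptotic covariance of that estimator on the $\sqrt N$ scale. Matching $\Sigma^{\rm or}$ therefore matches or improves on IBM(PS), IBM(RAY) and IBM(Adaptive) under ideal tuning.

**Tapered features.** Choose $\eta\in(0,1/12]$ and put
$$m=\lceil\eta n\rceil,\qquad K^2=p\eta^2m/2,\qquad \lambda=(m+1)\eta.$$
If $K<2$, use the complete-case estimator. Otherwise $8/\eta^2\le m\le2\eta n$. Split the complete cases into training sets $I_0,I_1,I_2$ of size $m$ and an evaluation set $E$ of size $n'\ge(1-6\eta)n$.

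Let $b_s$ be a vector of functions spanning $\mathcal H_s$, and let $S_s=\mathbb P_{I_1}b_sb_s^\top$, with pseudoinverse $S_s^+$. If $b_s(x)$ lies in the range of $S_s$, set
$$\phi_s(x)=(S_s^+)^{1/2}b_s(x),\qquad f_s(x)=|\phi_s(x)|.$$
Otherwise set $\phi_s(x)=0$ and $f_s(x)=\infty$. Define a hard and a logarithmic taper,
$$\chi_1(f)=\mathbb I(f\le K),\qquad \chi_2(f)=\min\Big\{1,\Big(1-\frac{\log f}{\log K}\Big)_+\Big\}.$$
Stack the two tapered copies as $\Phi_s=(\chi_1(f_s)\phi_s,\ \chi_2(f_s)\phi_s)$. Then $|\Phi_s|^2\le2K^2$.

**Tuning.** Put $Y'=Y-\mathbb P_{I_1}Y$. For $\beta=(\beta_s)$, define $\|\beta\|^2=\sum_st_s|\beta_s|^2$ and
$$L(\beta;Z)=\Big(Y'-\sum_st_s\beta_s^\top\Phi_s\Big)^2+\sum_st_s(\beta_s^\top\Phi_s)^2.$$
We take
$$\hat\beta=\arg\min_\beta\Big\{\sum_{i\in I_2}L(\beta;Z_i)+\lambda\|\beta\|^2\Big\},\qquad \hat g_s=t_s\hat\beta_s^\top\Phi_s.\tag{3}$$

**Algorithm 1** (Tapered estimator).

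*Step 1.* Compute the complete-case estimator $\tilde\theta$ on $I_0$.

*Step 2.* Build the features $\Phi_s$ from $\mathcal H_s(\tilde\theta)$ on $I_1$.

*Step 3.* Solve (3) for each coordinate of $Y=\psi(Z,\tilde\theta)$. Put $G=\sum_s\hat g_s$.

*Step 4.* Compute the complete-case estimator $\hat\theta_E$ and a Jacobian estimate $\hat A$ on $E$. Report
$$\hat\theta=\hat\theta_E-\hat A^{-1}\sum_s(\mathbb P_{\mathscr D_s}-\mathbb P_E)\hat g_s,\qquad
\hat\Sigma=\hat A^{-1}\Big\{\hat{\mathbb V}_E(Y-G)+\sum_s\frac{\hat{\mathbb V}_E(\hat g_s)}{t_s}\Big\}\hat A^{-\top},$$
where $\hat{\mathbb V}_E$ is the empirical covariance on $E$.

The algorithm does not use $q$ or $\kappa$. Problem (3) reduces to one ridge smoother per pattern and one $m\times m$ linear system, by equation (10) below. The cost of solving it is therefore linear in the number of patterns.

### 3.2 Oracle inequality and asymptotic normality

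We begin with a mean $\theta^\star=\mathbb E[Y]$. Here the spaces $\mathcal H_s$ do not depend on $\theta$, and
$$\hat\theta=\mathbb P_E(Y-G)+\sum_s\mathbb P_{\mathscr D_s}\hat g_s.$$
Scale $Y$ so that $\mathbb V(Y)\le1$. For a fresh copy $Z$, put
$$J(\beta)=\mathbb E[L(\beta;Z)\mid I_1]+\eta\|\beta\|^2,\qquad
\varepsilon=\eta+\big\|(Y-\theta^\star)\,\mathbb I(|Y-\theta^\star|>\eta^{-1/2})\big\|_2.$$
The key step is that tapering preserves the oracle's cancellations.

**Lemma 3.1** (Tapering). *There is a constant $C_0$ such that, under Assumption 1.1, if $\eta^3p\tau_q\ge C_0$, then $K\ge2$ and*
$$\mathbb E\big[(\min_\beta J(\beta)-R^\star(Y))_+\big]\le C\varepsilon.$$

Let $v$ be $n$ times the conditional variance of $\hat\theta$ given the training sets.

**Theorem 3.2.** *Under Assumption 1.1(a), $\hat\theta$ is unbiased and $n\mathbb V(\hat\theta)=\mathbb E[v]$. Moreover:*

*(a) (Safety) For arbitrary models and sample sizes, $n\mathbb V(\hat\theta)\le(1+C\eta)\mathbb V(Y)$, with an absolute constant $C$.*

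*(b) (Oracle inequality) If Assumption 1.1(b) holds and $\eta^3p\tau_q\ge C_0$, then*
$$\mathbb E[(v-R^\star(Y))_+]\le C\varepsilon.$$

For example, suppose $|Y|\le1$ and $p\tau_q$ is large. Taking $\eta^3=C_0/(p\tau_q)$ gives
$$n\mathbb V(\hat\theta)\le R^\star(Y)+C(p\tau_q)^{-1/3}.$$

For general targets we allow $P$, $M$, the patterns, the counts, the models and $k$ to change with $n$. The dimension $d$ and the constants $q,\kappa$ stay fixed.

**Theorem 3.3.** *Suppose Assumption 1.1 and the regularity conditions in Appendix A.3 hold, and*
$$p\,\tau_q\to\infty.$$
*Choose $\eta\to0$ with $\eta^3p\tau_q\to\infty$. Then there are matrices $\Sigma_n=O_p(1)$, depending on the data only through the training sets, with the following properties.*

*(a) (Consistency) $\hat\theta-\theta^\star\to0$ and $\hat\Sigma-\Sigma_n\to0$ in probability.*

*(b) (Asymptotic normality) The bounded Lipschitz distance between $\mathcal N(0,\Sigma_n)$ and the conditional law of $\sqrt n(\hat\theta-\theta^\star)$ given the training sets tends to zero in probability. In particular, if $\Sigma_n^{-1}=O_p(1)$, then $\hat\Sigma^{-1/2}\sqrt n(\hat\theta-\theta^\star)\rightsquigarrow\mathcal N(0,I_d)$.*

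*(c) (Oracle efficiency) $\Sigma_n\preceq\Sigma^{\rm or}+o_p(1)I_d$.*

**Remark 3.4.** In the setting of Xu et al. (2025), $p$ is bounded below and $k$ is fixed. Theorem 3.3 then applies with $q=2$ and needs no extra moments. At the other extreme, suppose every incomplete record has its own pattern and no two of these patterns are nested. Then $k\le d+1$, and IBM(Adaptive) has $N-n$ free tuning parameters. For $q=\infty$, the theorem matches its oracle variance whenever $N=o(n^2)$.

### 3.3 The threshold is sharp

Call an incomplete pattern *maximal* if no other incomplete pattern contains it.

**Theorem 3.5.** *Fix $q\in[2,\infty]$ and let $n\to\infty$. Suppose the design has three maximal incomplete patterns, each with $t_s/\tau_q\to\infty$, where $\tau_q$ is computed with $k=2$. If $q=\infty$, two such patterns suffice.*

*For all large $n$ there are an outcome $Y=y(Z)\in\{-1,0,1\}$, models with values in $[-1,1]$, a family of laws $\mathcal P_n$, and a law $P_0\in\mathcal P_n$, with the following properties.*

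*(a) Every law in $\mathcal P_n$ satisfies Assumption 1.1(b) with $k=2$ and $\kappa=3$.*

*(b) Under $P_0$, $\mathbb V(Y)\to1/2$ and $R^\star(Y)\to0$.*

*(c) Let $T_n$ be any estimators, possibly randomized, that are safe in the sense that*
$$\limsup_n\sup_{P\in\mathcal P_n}\frac{n\,\mathbb E_P(T_n-\mathbb E_PY)^2}{\mathbb V_P(Y)}\le1.\tag{4}$$
*Then $n\,\mathbb E_{P_0}(T_n-\mathbb E_{P_0}Y)^2/\mathbb V_{P_0}(Y)\to1$.*

*Consequently,*
$$\liminf_n\ \inf_T\sup_{P\in\mathcal P_n}\big\{n\,\mathbb E_P(T-\mathbb E_PY)^2-R_P^\star(Y)\big\}>0.$$

Consider a design in which three maximal incomplete patterns each hold a fixed share of the records, with $k\ge2$ bounded and $\kappa\ge3$. By Theorem 3.2, the oracle variance is uniformly attainable if $p\tau_q\to\infty$. By Theorem 3.5, it is not if $p\tau_q\to0$.

**Remark 3.6.** The obstruction comes from non-monotonicity. Suppose there is only one maximal incomplete pattern $s_0$, with $t_{s_0}\to\infty$ and $k$ bounded. Then every $\mathcal H_s$ lies in $\mathcal H_{s_0}$. Keeping only $t'n$ records of pattern $s_0$, and no other incomplete records, raises $R^\star(Y)$ by at most $\mathbb V(Y)/(1+t')$. If $t'\to\infty$ slowly, Theorem 3.2 attains the original oracle however small $p$ is.

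## 4 Discussion

Optimal tuning of AI predictions needs neither a fixed set of patterns nor a fixed share of complete cases. The share it needs is governed by the tails of the predictions within each pattern. For bounded $k$, the threshold is of order $1/\tau_q$.

The results have several limits. The benchmark is the best combination of the supplied predictions. It equals the semiparametric bound only when their spans contain the efficient augmentation. The lower bound concerns uniform guarantees, so its hard laws change with $n$. We do not claim that the exponent $1/3$ or the dependence on a growing $k$ is optimal. The boundary case $p\tau_q\asymp1$ remains open, as does the exact threshold for two maximal patterns when $q<\infty$. We have not studied numerical performance.

# Appendix

## A Technical details

### A.1 Proof of Lemma 3.1

Probabilities and norms are taken over $I_1$ and a fresh $Z$ jointly. Write $\|u\|_{I_1}^2=\mathbb P_{I_1}u^2$ and $R^\star=R^\star(Y)$.

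**Size of $K$.** The hypothesis gives $K^2\ge p\eta^3n/2\ge C_0n/(2\tau_q)$. If $q>2$, then $\tau_q>1$, so $\tau_q\le n/k$ and $K^2\ge C_0k/2$. If $q=2$, then $K^2\ge C_0n/\{2(\log n)^2\}\ge4\sqrt n$ for large $C_0$. In that case $\log K\ge(\log n)/4$, and
$$\frac{\log(ek)}{\sqrt p\,\log K}\le\frac4{\sqrt{p\tau_2}}\le\eta^{3/2}.\tag{5}$$
In all cases $2\le K\le\sqrt m$ and $m^{-1/2}\le\eta$.

**Reduction.** Choose a minimizer $g_s=t_su_s$ of (2) with $\mathbb E[u_s]=0$. Put $h=Y-\theta^\star-\sum_st_su_s$. Then
$$R^\star=\|h\|_2^2+\sum_st_s\|u_s\|_2^2\le1,\qquad \Omega:=\sum_st_s\|u_s\|_2\le p^{-1/2},$$
where the last bound is Cauchy–Schwarz.

If $u_s=a_s^\top b_s$, then $u_s=(S_s^{1/2}a_s)^\top\phi_s$ wherever $f_s<\infty$. So for each $j\in\{1,2\}$ there is a $\beta$ with
$$\beta_s^\top\Phi_s=\chi_j(f_s)u_s,\qquad|\beta_s|=\|u_s\|_{I_1}.$$
It satisfies $\mathbb E\|\beta\|^2\le1$. Suppose that
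$$Y'-\sum_st_s\chi_j(f_s)u_s=\omega h+\zeta\tag{6}$$
with $0\le\omega\le1$, and put $\bar\zeta=\mathbb E[\zeta^2\mid I_1]^{1/2}$. Since $0\le\chi_j\le1$,
$$J(\beta)\le R^\star+2\bar\zeta+\bar\zeta^2+\eta\|\beta\|^2.$$
As $\varepsilon\le2$, it suffices to establish (6) with $\|\zeta\|_2\le C\varepsilon$. The centering error $\zeta_0=\theta^\star-\mathbb P_{I_1}Y$ has norm at most $m^{-1/2}\le\eta$.

**The case $q>2$.** Take $j=1$, $\omega=1$ and $\zeta=\zeta_0+\sum_st_su_s\mathbb I(f_s>K)$. By Hölder's inequality,
$$\|\zeta\|_2\le\eta+\kappa p^{-1/2}\max_s\Pr(f_s>K)^{1/2-1/q}.\tag{7}$$

Fix $s$. By the Paley–Zygmund inequality, $\Pr(|u|\ge1/2)\ge c$ for every $u\in\mathcal H_s$ with $\|u\|_2=1$. The sets $\{|u|\ge1/2\}$ form a class of VC dimension $O(k)$. Their empirical probabilities on $I_1$ therefore have expected uniform error $O(\sqrt{k/m})$.

We have $m\ge K^2\ge C_0k/2$, and $C_0$ may be taken large. The bounded differences inequality then shows that, with probability at least $1-e^{-cm}$,
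$$\|u\|_{I_1}\ge c\|u\|_2\qquad\text{for all }u\in\mathcal H_s.$$
On this event $f_s\le Cf_s^0$ almost surely, where $(f_s^0)^2$ is the sum of squares of an $L^2(P)$-orthonormal basis of $\mathcal H_s$. Minkowski's inequality in $L^{q/2}$ gives $\|f_s^0\|_q\le\kappa\sqrt k$.

For $q<\infty$, Markov's inequality and $K^2\le m$ give
$$\Pr(f_s>K)\le C(\sqrt k/K)^q+e^{-cm}\le C(\sqrt k/K)^q.$$
The second term of (7) is then at most
$$Cp^{-1/2}\Big(\frac k{p\eta^3n}\Big)^{(q-2)/4}=C\eta^{3/2}(\eta^3p\tau_q)^{-q/4}\le C\eta.$$
For $q=\infty$ and $C_0$ large, $\Pr(f_s>K)\le e^{-cm}$. Since $p^{-1/2}\le\eta\sqrt m$, the second term of (7) is again at most $C\eta$.

**The case $q=2$.** Take $j=2$ and write $\chi=\chi_2$. Then
$$|\chi(x)-\chi(y)|\le\frac{|\log(x/y)|}{\log K}\qquad(x,y>0).$$
Omit the patterns with $\|u_s\|_2=0$. If none remain, (6) holds with $\omega=1$ and $\zeta=\zeta_0$. Otherwise put
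$$w_s=\frac{t_s\|u_s\|_2}{\Omega},\qquad U_s=\frac{|u_s|}{\|u_s\|_2},\qquad\rho=\Big(\sum_sw_sU_s^2\Big)^{1/2}.$$
Thus $\sum_sw_s=1$ and $\|U_s\|_2=\|\rho\|_2=1$. We compare every taper with the common value $\omega=\chi(\rho)$. Identity (6) holds with
$$\zeta=\zeta_0+\underbrace{\{1-\chi(\rho)\}(Y-\theta^\star)}_{\zeta_1}+\underbrace{\sum_st_su_s\{\chi(\rho)-\chi(U_s)\}}_{\zeta_2}+\underbrace{\sum_st_su_s\{\chi(U_s)-\chi(f_s)\}}_{\zeta_3}.$$

*The term $\zeta_1$.* We have $1-\chi(\rho)\le\min(1,\rho/\log K)$. Split according to whether $|Y-\theta^\star|>\eta^{-1/2}$ and use (5). This gives $\|\zeta_1\|_2\le\varepsilon$.

*The term $\zeta_2$.* It vanishes when $\rho=0$. Otherwise, the inequality $x|\log(x/\rho)|\le\rho+x^2/\rho$ gives
$$|\zeta_2|\le\frac{\Omega}{\log K}\sum_sw_s\Big(\rho+\frac{U_s^2}{\rho}\Big)=\frac{2\Omega\rho}{\log K}.$$
So $\|\zeta_2\|_2\le2\eta$ by (5), whatever the number of patterns.

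*The term $\zeta_3$.* Consider the design matrix formed by $b_s$ on the $m+1$ points $I_1\cup\{Z\}$. The leverage of $Z$ is $f_s^2/(m+f_s^2)$, read as $1$ when $f_s=\infty$. The leverages are exchangeable and sum to at most $k$. Hence $\bar f_s=\min(f_s,K)$ satisfies
$$\mathbb E[\bar f_s^{\,2}]\le2m\,\mathbb E\Big[\frac{f_s^2}{m+f_s^2}\Big]\le2k.$$

Let $\gamma_s=\|u_s\|_{I_1}/\|u_s\|_2$. It is independent of $U_s$, and $\|\gamma_s\|_2=1$. We claim that
$$(\log K)\,U_s|\chi(U_s)-\chi(f_s)|\le U_s\gamma_s+U_s\log\sqrt k+\bar f_s/\sqrt k.$$
This is trivial if $U_s=0$. The other cases are as follows.

- If $U_s>f_s$, then $f_s$ is finite and $U_s\le\gamma_sf_s$. So $\log(U_s/f_s)\le\gamma_s$.
- If $K\le U_s\le f_s$, both tapers vanish.
- Otherwise $0<U_s\le\bar f_s$. We use $\chi(f_s)=\chi(\bar f_s)$ and $\log(\bar f_s/U_s)\le\log\sqrt k+\bar f_s/(U_s\sqrt k)$.

Taking norms and applying (5),
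$$\|\zeta_3\|_2\le\frac{\Omega\,(1+\log\sqrt k+\sqrt2)}{\log K}\le C\eta.$$
Thus $\|\zeta\|_2\le C\varepsilon$. □

### A.2 Proof of Theorem 3.2

If $K<2$, the estimator is the complete-case mean, and the hypothesis of (b) fails by Lemma 3.1. So assume $K\ge2$.

**A leave-one-out bound.** Condition on $I_1$. Write $L(\beta;Z)=|y-D\beta|^2$, where
$$y=(Y',0,\dots,0),\qquad D\beta=\Big(\sum_st_s\beta_s^\top\Phi_s,\ \big(\sqrt{t_s}\,\beta_s^\top\Phi_s\big)_s\Big).$$
Cauchy–Schwarz gives
$$|D\beta|^2\le\frac{2K^2}{p}\|\beta\|^2=\eta^2m\|\beta\|^2.\tag{8}$$
Adjoints refer to the inner product of $\|\cdot\|$. Let $B=\sum_{i\in I_2}D_i^*D_i+\lambda I$, so that $B\succeq\lambda I$.

Add an independent pair $(y,D)$ to $I_2$. Let $\tilde\beta$ solve (3) on the enlarged sample, with the same $\lambda$, and put $e=y-D\tilde\beta$. The normal equations give $\hat\beta=\tilde\beta-B^{-1}D^*e$. Hence
$$(y-D\hat\beta,\ \sqrt\eta\,\hat\beta)=(e,\ \sqrt\eta\,\tilde\beta)+(DB^{-1}D^*e,\ -\sqrt\eta\,B^{-1}D^*e).$$
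By (8), the last vector has norm at most $(\eta+\sqrt{\eta/m})|e|\le2\eta|e|$.

By exchangeability and $\lambda=(m+1)\eta$, the expectation of $|e|^2+\eta\|\tilde\beta\|^2$ is the expected minimum of the enlarged objective, divided by $m+1$. This is at most $\min J$. Therefore
$$\mathbb E[J(\hat\beta)\mid I_1]\le(1+2\eta)^2\min_\beta J(\beta).\tag{9}$$

**Conclusion.** Given the training sets, the $\hat g_s$ are fixed bounded functions, and $\hat\theta$ has mean $\theta^\star$. Its conditional variance satisfies
$$v=\frac n{n'}\mathbb V(Y-G)+\sum_s\frac{\mathbb V(\hat g_s)}{t_s}\le(1+12\eta)J(\hat\beta).$$
Also $\mathbb E[\min J]\le\mathbb E[J(0)]=(1+1/m)\mathbb V(Y)$. Together with (9), this proves square integrability, unbiasedness and (a).

For (b), write
$$(v-R^\star)_+\le12\eta J(\hat\beta)+\{J(\hat\beta)-\min J\}+(\min J-R^\star)_+.$$
The first two terms have expectation at most $C\eta$ by (9). Lemma 3.1 bounds the third. □

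### A.3 Proof of Theorem 3.3

The regularity conditions are the following.

**(R1)** On $I=I_0$ and on $I=E$, the complete-case estimator equals $\theta^\star-A^{-1}\mathbb P_I\psi(\cdot,\theta^\star)+o_p(|I|^{-1/2})$. Also $A^{-1}=O(1)$ and $\hat A^{-1}-A^{-1}=o_p(1)$.

**(R2)** The variables $|\psi(Z,\theta^\star)|^2$ are uniformly integrable in $n$, and $\sup_n\|\psi(\cdot,\theta^\star+\delta)-\psi(\cdot,\theta^\star)\|_2\to0$ as $\delta\to0$.

**(R3)** For $\theta$ within a fixed distance of $\theta^\star$, the spaces $\mathcal H_s(\theta)$ satisfy Assumption 1.1(b). Moreover, each $u\in\mathcal H_s(\theta^\star)$ lies within $L^2$ distance $\kappa'|\theta-\theta^\star|\|u\|_2$ of $\mathcal H_s(\theta)$, for a fixed $\kappa'$.

For a fixed law and fixed patterns, (R1) and (R2) are standard Z-estimation conditions. In that setting, the distance bound in (R3) holds if the models are $L^2$-Lipschitz in $\theta$: choose a basis among their coordinates at $\theta^\star$ and perturb it. The bound is trivial if the spaces do not depend on $\theta$.

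Put $Y=\psi(Z,\tilde\theta)$, and take moments conditionally on the training sets. Define
$$W_n=\sqrt n\Big\{\mathbb P_E(Y-\mathbb E[Y])+\sum_s(\mathbb P_{\mathscr D_s}-\mathbb P_E)\hat g_s\Big\}.$$
Let $V_n$ be its conditional covariance and set $\Sigma_n=A^{-1}V_nA^{-\top}$. By (R1) and (R2), $\tilde\theta-\theta^\star=O_p(m^{-1/2})$ and $\|Y-\psi(\cdot,\theta^\star)\|_2=o_p(1)$. In particular, the $L^2$ norm of the tail of $Y$ beyond any diverging level is $o_p(1)$.

**Part (c).** The solution of (3) is linear in the response. So, conditionally on $I_0$, Theorem 3.2(b) applies to a fixed multiple of $a^\top Y$ for each fixed $a\in\mathbb R^d$. It gives
$$a^\top V_na\le\tilde R+o_p(1),$$
where $\tilde R$ is the minimum of (2) for $a^\top Y$ over the spaces $\mathcal H_s(\tilde\theta)$.

Let $t_su_s$ be the centered minimizers for $a^\top\psi(Z,\theta^\star)$. Approximate $u_s$ by $u_s+\Delta_s\in\mathcal H_s(\tilde\theta)$ using (R3). Then
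$$\Big\|\sum_st_s\Delta_s\Big\|_2^2+\sum_st_s\|\Delta_s\|_2^2\le\frac1p\sum_st_s\|\Delta_s\|_2^2=O_p\Big(\frac1{pm}\Big)=O_p(\eta^2).$$
The triangle inequality gives $\tilde R^{1/2}\le(a^\top V^{\rm or}a)^{1/2}+o_p(1)$. In particular $V_n=O_p(1)$. A finite net of unit vectors $a$ now gives $V_n\preceq V^{\rm or}+o_p(1)I_d$, which proves (c).

**Bounds on the summands.** Consider one coordinate or one fixed contrast. Put $\hat u_s=\hat\beta_s^\top\Phi_s$ and $e_i=Y_i'-G(Z_i)$. The normal equations of (3) are
$$\Big\{\sum_{i\in I_2}\Phi_s(Z_i)\Phi_s(Z_i)^\top+\lambda I\Big\}\hat\beta_s=\sum_{i\in I_2}\Phi_s(Z_i)e_i.\tag{10}$$
Thus $\hat\beta_s$ is the ridge regression of $(e_i)$ on $\Phi_s$, and so $\lambda|\hat\beta_s|^2\le\sum_ie_i^2$. Comparing (3) with its value at zero gives
$$\sum_{i\in I_2}e_i^2+\lambda\|\hat\beta\|^2\le\sum_{i\in I_2}Y_i'^2=O_p(m).$$
Hence both $\|\hat\beta\|^2$ and $\max_s|\hat\beta_s|^2$ are $O_p(1/\eta)$. Using (8) and (9), we obtain
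$$\sup_z|D\hat\beta|^2+\max_s\sup_z\hat u_s^2=O_p(\eta^2n)=o_p(n),\qquad\mathbb E|D\hat\beta|^2=O_p(1).\tag{11}$$

**Part (b).** Before centering, a complete case contributes $\sqrt n\,(Y-G)/n'$ to $W_n$, and a record of pattern $s$ contributes $\hat u_s/\sqrt n$. By (11), the contributions of $G$ and $\hat u_s$ are uniformly $o_p(1)$. The contributions of $Y$ are controlled by the tail bound above. Hence the conditional Lindeberg condition holds in probability. Since $V_n=O_p(1)$, the bounded Lipschitz distance between the conditional law of $W_n$ and $\mathcal N(0,V_n)$ is $o_p(1)$.

By (R1) and (R2), $\sqrt n(\hat\theta-\theta^\star)=-A^{-1}W_n+o_p(1)$. This proves the normal approximation and the consistency of $\hat\theta$.

**Part (a).** It remains to treat $\hat\Sigma$. For a fixed contrast, the matrix in braces in Step 4 gives
$$\mathbb P_E|y-D\hat\beta|^2-|\mathbb P_E(y-D\hat\beta)|^2.$$
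The vector average in the second term has mean squared error $O_p(1/n)$, whatever its dimension. In the first term,
$$|y-D\hat\beta|^2=Y'^2-2Y'G+|D\hat\beta|^2.$$
The average of $Y'^2$ obeys the weak law of large numbers by (R2). The other two summands have conditional variance $o_p(n)$ by (11), so their averages are consistent too.

Since $n/n'\to1$, polarization gives $\hat\Sigma-\Sigma_n=o_p(1)$. The studentized statement in (b) follows. □

### A.4 Proof of Theorem 3.5

Let $r_1,r_2,r_3$ be the maximal patterns, omitting $r_3$ if $q=\infty$. Let $t$ be the smallest of their ratios $t_{r_i}$. Choose $\Lambda\to\infty$ with $\Lambda\le\log n$ and $\Lambda^4\tau_q/t\to0$. We first construct laws for a vector $(F_1,F_2,F_3,Y)$ and then place it in the modalities.

**Step 1: the central law.** Let $H$ be the power of two in $[\Lambda\sqrt n,2\Lambda\sqrt n)$. For $q<\infty$, let $a$ be the power of two in $[\Lambda^2\log n,2\Lambda^2\log n)$. For $q=\infty$, let $a=H$. Write $x_j=2^ja$ for $0\le j\le\ell$, where $x_\ell=H$. Then $\ell=O(\log n)$. Put
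$$w_j=\frac{\Lambda^2c_j}{x_j^2},\qquad c_j=\begin{cases}\ell+1,&q=2,\\(\ell-j+1)^2,&q>2.\end{cases}$$
We have $\sum_j1/c_j\le2$ and $\sum_jw_j\to0$.

The law $P_0$ has three parts.

- *Ladder.* For $j<\ell$ and $x=x_j$, each of the six points $\pm(2x,-x,-x)$, $\pm(x,-x,0)$, $\pm(x,0,-x)$ has mass $w_j$. Each of $\pm(H,-H,0)$ has mass $w_\ell$. At all these points $Y=0$.
- *Path.* There is one point for each of the $2a$ pairs of consecutive integers in $[-a,a]$. Here $F_1$ is the even integer, $-F_2$ is the odd one, $F_3=0$, and $Y=F_1+F_2=\pm1$. These points have equal masses. Their total mass $\mu$ is chosen so that the path and ladder together have mass $1/2$. Thus $\mu\to1/2$.
- *Scale.* Let $\sigma$ be the largest $L^q$ norm of an $F_i$ restricted to the path and ladder. Give mass $1/4$ to each of $\pm(2\sigma,-\sigma,-\sigma)$, with $Y=0$. For $q=\infty$, use $\pm(\sigma,-\sigma,0)$ instead, so that $F_3\equiv0$.

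Masses add if points coincide. The law is invariant under negation. It satisfies $Y=F_1+F_2+F_3$ and $\mathbb V(Y)=\mu$.

For $q=2$, we have $\sum_jw_jx_j^2=\Lambda^2(\ell+1)^2$. For $2<q<\infty$, we have $\sum_jw_jx_j^q\le C\Lambda^2H^{q-2}$. On the path, $|F_i|\le a$. For $q=\infty$, $\sigma=H$. In every case,
$$\sigma^2\le C\Lambda^4\tau_q.$$

Each $F_i$ has mean zero. The scale points ensure that $\|F_i\|_q\le3\sigma$ and $\|F_i\|_q\le2\sqrt2\,\|F_i\|_2$. By the triangle inequality and Cauchy–Schwarz, $\|u\|_q\le3\|u\|_2$ on $\operatorname{span}\{1,F_i\}$.

**Step 2: a perturbation that no marginal detects.** Let $\nu_{\rm path}$ give signed mass $Y/(2a)$ to each path point. For a triple $\mathbf x$, write $[\mathbf x]=\delta_{\mathbf x}-\delta_{-\mathbf x}$. All triples below have $Y=0$. Define
$$\nu=\nu_{\rm path}+\sum_{j<\ell}\frac{[2x_j,-x_j,-x_j]-[x_j,-x_j,0]-[x_j,0,-x_j]}{4x_j}+\frac{\delta_{(-H,-H,0)}-\delta_{(H,-H,0)}}{2H}.$$

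Each interior integer of the path belongs to two pairs, with opposite values of $Y$. It follows, on inspecting the other terms, that every term of $\nu$ has zero marginals in $F_2$ and $F_3$. Put $d_x=(\delta_x-\delta_{-x})/(2x)$. The $F_1$-marginal of $\nu$ telescopes:
$$d_a+\sum_{j<\ell}(d_{2x_j}-d_{x_j})-d_H=0.$$
Thus all three marginals vanish, while $\int Y\,d\nu=1$.

For $0\le z\le\Lambda$, set $P_z=P_0+z\nu/\sqrt n$. This is a probability measure for large $n$. Indeed, $z/\sqrt n\le\mu$ on the path. A ladder point at level $j$ loses mass at most $z/(2x_j\sqrt n)$, which is at most $w_j$ because $x_j\le2\Lambda\sqrt n$. The only point outside the support of $P_0$ is $(-H,-H,0)$, and it gains mass.

Let $P_{-z}$ be the image of $P_z$ under negation, and let $\mathcal P_n=\{P_z:|z|\le\Lambda\}$. The law of each $F_i$ is the same throughout this family. Moreover, $\mathbb E_z[Y]=z/\sqrt n$, and $\mathbb V_z(Y)\to1/2$ uniformly in $z$.

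**Step 3: placing the vector in the modalities.** Identify the finitely many values of the variables with elements of a finite cyclic group. Split $F_i$ into uniformly random additive shares, one for each modality in $r_i$. Split $Y$ in the same way among all $M$ modalities. Use independent randomness for each splitting, and let each modality be the list of its shares.

A proper subset of the shares of a variable is uniform and independent of the underlying vector. By maximality, the only incomplete pattern containing $r_i$ is $r_i$ itself. So every incomplete record reveals at most one $F_i$, together with independent noise. Its law does not depend on $z$. A complete case reveals $(F_1,F_2,F_3,Y)$ and independent noise.

Let the model for $r_i$ be $F_i$, rescaled into $[-1,1]$, and let all other models be zero. Rescaling does not change the spans, so (a) follows from Steps 1 and 2. Taking $g_{r_i}=F_i$ and all other $g_s=0$ gives, under $P_0$,
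$$R^\star(Y)\le27\sigma^2/t\to0.$$
This proves (b).

**Step 4: the limit experiment.** Let $\xi$ be the $P_0$-density of the absolutely continuous part of $\nu$. Then
$$\mathbb E_0\big[(\xi-Y/\mu)^2\big]\le\sum_j\frac{6}{4x_j^2w_j}\le\frac3{\Lambda^2},\qquad\mathbb E_0[\xi]=-\frac1{2H}=o(n^{-1/2}).$$
Since $Y$ is bounded, the complete cases satisfy, under $P_0$,
$$\frac1{\sqrt n}\sum_i\xi_i=\frac2{\sqrt n}\sum_iY_i+o_p(1),\qquad\frac1n\sum_i\xi_i^2\xrightarrow{p}2,\qquad\max_i|\xi_i|=o_p(\sqrt n).$$

For $z\ge0$, the likelihood ratio of the entire dataset is $\prod_{i\le n}(1+z\xi_i/\sqrt n)$. Negative $z$ is handled by symmetry. A Taylor expansion shows that, for every fixed $z\in\mathbb R$, the log likelihood ratio is
$$z\Delta_n-z^2+o_p(1),\qquad\Delta_n=\frac2{\sqrt n}\sum_iY_i\rightsquigarrow\mathcal N(0,2).$$
So the experiments converge to the one in which a single $X\sim\mathcal N(z,1/2)$ is observed.

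Suppose $T_n$ satisfies (4). Then $(\sqrt nT_n,\Delta_n)$ is tight under $P_0$, so every subsequence has a further subsequence along which it converges in law. By Le Cam's third lemma, $\sqrt nT_n$ then converges in law under every fixed $z$. By the asymptotic representation theorem (van der Vaart, 2000, Chapter 9), these limits are the laws of one randomized estimator $S$ based on $X$.

The portmanteau theorem and (4) show that $S$ has quadratic risk at most $1/2$ at every $z$. The estimator $X$ has constant risk $1/2$ and is admissible (Blyth, 1951). Hence $S$ has risk exactly $1/2$ at $z=0$. A second use of the portmanteau theorem gives $\liminf n\,\mathbb E_0[T_n^2]\ge1/2$. With (4), this proves (c).

Finally, suppose some estimators had worst-case excess over $R_P^\star(Y)$ at most $o(1)$ along a subsequence. Since $R_P^\star(Y)\le\mathbb V_P(Y)$, they would satisfy (4) along it. By (b), they would also have $n\,\mathbb E_0[T_n^2]\to0$. This contradicts (c). □
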